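\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mJ}{\bm{J}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mF}{\bm{F}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vz}{\bm{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Basins of attraction of nonlinear Hebbian plasticity\\ by a change of time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A neuron whose Hebbian plasticity is nonlinear in its output can learn the components of an orthogonally decomposable input correlation tensor. Ocker and Buice showed that each component is an attractor and described its basin by a phase-space analysis. Here, we give a shorter proof by solving the dynamics. Synaptic scaling only rescales the weights and reparametrizes time. Without it, the loadings onto the components evolve independently, and the first one to diverge identifies the component that is learned. The proof uses only calculus and the basic existence theory of differential equations. It covers every initial condition, every rank, and repeated eigenvalues. For even nonlinearities it also corrects the original statement: some large initial weights in the stated basins diverge, and the basin of the origin needs a small adjustment. We give the exact basins in all cases.
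\end{abstract}

\section{Introduction}
Hebbian plasticity strengthens a synapse when the neurons on its two sides are active together \cite{hebb}. Oja combined it with a rescaling of the synaptic weights and found that a linear neuron then extracts the leading principal component of its inputs \cite{oja, ojakarhunen}. The averaged form of his rule was later solved explicitly, so that its convergence can be read from a formula \cite{yan, wyatt}.

Measured plasticity also depends on higher-order patterns of activity, such as spike triplets \cite{pfister}. Ocker and Buice modeled this by raising the neuron's output to a power $a \geq 2$ in the learning rule \cite{ocker}. Their main result, theorem 1 of that paper, concerns input correlation tensors that are orthogonally decomposable (odeco). It says that every component of the tensor is an attractor, with a basin bounded by explicit hyperplanes. The proof lists the fixed points, linearizes the dynamics, passes to ratios of coordinates, and examines their nullclines separately for odd and even $a$. Later analyses on the unit sphere combine conserved inequalities with the convergence of gradient flows (section \ref{sec:related}).

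Here, we show that the nonlinear result can also be read from a formula. We solve the dynamics without synaptic scaling, where they decouple, and then restore the scaling by one division and a change of time. The basins follow by taking a limit. The formula also reveals exceptions to the two claims of \cite{ocker} for even $a$. We therefore prove the theorem in an exact form, and identify each point at which it differs from the printed one.

\section{Results}
Consider a linear neuron with random input $\mathbf{x} \in \R^K$, weights $\mJ \in \R^K$, and output $n = \mJ^T \mathbf{x}$. Its weights are incremented in proportion to $n^a \mathbf{x}$, for an integer $a \geq 2$, and then normalized. This is the case $(b,c) = (1,0)$ of the rules in \cite{ocker}. Suppose that the correlation tensor $\bm{\mu} = \langle \mathbf{x}^{\otimes (a+1)} \rangle$ is odeco:
\begin{equation} \label{eq:odeco}
\bm{\mu} = \sum_{i=1}^R \lambda_i \mU_i^{\otimes (a+1)}, \qquad \mU_1, \ldots, \mU_R \text{ orthonormal}, \qquad \lambda_1, \ldots, \lambda_R > 0 .
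\end{equation}
The averaged learning dynamics \cite[eq.~2]{ocker}, with timescale $\tau > 0$, are then
\begin{equation} \label{eq:dJ}
\tau \dot{\mJ} = \mF(\mJ) - L(\mJ)\, \mJ, \quad \text{where} \quad \mF(\mJ) = \sum_{i=1}^R \lambda_i (\mU_i^T \mJ)^a\, \mU_i, \quad L(\mJ) = \mJ^T \mF(\mJ) .
\end{equation}
The first term is the Hebbian drive and the second is synaptic scaling.

Complete the $\mU_i$ to an orthonormal basis of $\R^K$, put $\lambda_i = 0$ for $i > R$, and let $p = a-1$. We describe an initial condition $\mJ_0$ by
\begin{equation}
v_i = \mU_i^T \mJ_0, \qquad q_i = \lambda_i v_i^{\,p}, \qquad S = \sum_{i \leq R} v_i^2, \qquad \mJ_\perp = \sum_{i > R} v_i \mU_i .
\end{equation}
We call $v_i$ the initial loadings and $q_i$ their growth rates.

\subsection{Trajectories of nonlinear Hebbian learning}
Without scaling, the dynamics are $d\vw/ds = \mF(\vw)$. Each loading $w_i = \mU_i^T \vw$ then obeys its own equation, $dw_i/ds = \lambda_i w_i^a$. The solution with $\vw(0) = \mJ_0$ is
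\begin{equation} \label{eq:w}
w_i(s) = v_i \, (1 - p\, q_i s)^{-1/p}, \qquad 0 \leq s < s_* ,
\end{equation}
where $s_* = 1/(p \max_i q_i)$ if some $q_i$ is positive and $s_* = \infty$ otherwise (see also \cite{chen}). To restore the scaling, define
\begin{equation} \label{eq:D}
D(s) = 1 - \norm{\mJ_0}^2 + \norm{\vw(s)}^2 = 1 - S + \sum_{i \leq R} w_i(s)^2 ,
\end{equation}
so that $D(0) = 1$. Let the \emph{escape set} $\cE$ consist of those $\mJ_0$ for which $D$ has a zero in $[0, s_*)$. Let $\sigma$ be the first such zero if $\mJ_0 \in \cE$, and let $\sigma = s_*$ otherwise.

\begin{lemma} \label{lem:solution}
The entire forward trajectory of eq.~\ref{eq:dJ} from $\mJ_0$ is
\begin{equation} \label{eq:solution}
\mJ\big(t(s)\big) = \frac{\vw(s)}{\sqrt{D(s)}}, \qquad t(s) = \tau \int_0^s D(u)^{p/2} \, du, \qquad 0 \leq s < \sigma .
\end{equation}
If $\mJ_0 \in \cE$, then $S > 1$, $L(\mJ_0) < 0$, and $\norm{\mJ}$ diverges in finite time.
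\end{lemma}

\subsection{Basins of attraction}
By the basin of a fixed point we mean the set of all initial conditions whose trajectories converge to it. In eq.~\ref{eq:w}, the loading with the largest positive growth rate diverges first. Loading $k$ does so alone exactly when $\mJ_0$ lies in the cone
\begin{equation}
\cC_k = \{ \mJ_0 : q_k > 0 \text{ and } q_k > q_i \text{ for all } i \neq k \} .
\end{equation}
Taking $p$th roots shows that these are the regions found in \cite{ocker}:
\begin{equation}
\cC_k =
\begin{cases}
\{ \mJ_0 : v_k \neq 0, \ \lvert v_i / v_k \rvert < (\lambda_k / \lambda_i)^{1/(a-1)} \ \forall\, i \in [R] \setminus \{k\} \}, & a \text{ odd}, \\
\{ \mJ_0 : v_k > 0, \ v_i / v_k < (\lambda_k / \lambda_i)^{1/(a-1)} \ \forall\, i \in [R] \setminus \{k\} \}, & a \text{ even}.
\end{cases}
\end{equation}

\begin{theorem} \label{thm:basins}
Let $a \geq 2$ and let $\bm{\mu}$ be as in eq.~\ref{eq:odeco}. For every $k \in [R]$, eq.~\ref{eq:dJ} has the following properties.
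\begin{enumerate}
\item If $a$ is odd, $\pm \mU_k$ are asymptotically stable fixed points with basins $\cC_k \cap \{ \pm v_k > 0 \}$. The invariant hyperplane $v_k = 0$ separates these two basins.
\item If $a$ is even, $\mU_k$ is an asymptotically stable fixed point with basin $\cC_k \setminus \cE$. In particular, wherever $S \leq 1$ or $L(\mJ_0) \geq 0$, the basin coincides with $\cC_k$.
\item If $a$ is even, $\bm{0}$ is a fixed point with vanishing Jacobian. If $S < 1$ and $v_i \leq 0$ for all $i \in [R]$, then $\mJ \to \mJ_\perp / \sqrt{1-S}$. The basin of $\bm{0}$ consists exactly of those initial conditions of this kind that have $\mJ_\perp = \bm{0}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The vanishing Jacobian is the sense in which the origin is neutrally stable. It is not Lyapunov stable, since $\epsilon \mU_k$ lies in the basin of $\mU_k$ for every $\epsilon > 0$.
\end{remark}

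Appendix \ref{app:proofs} contains the complete proofs. The idea is that once $\vw$ diverges, the constant in eq.~\ref{eq:D} becomes negligible. So $\mJ$ approaches the direction of $\vw$, which is that of the diverging loading.

For example, take $a = 3$, $K = R = 2$, $(\lambda_1, \lambda_2) = (3,1)$ and $(v_1, v_2) = (0.3, 0.6)$. The growth rates are $(0.27, 0.36)$, so the neuron learns the subdominant component $\mU_2$. From a random start, however, the dominant component is favored. Ocker and Buice showed this by integrating over the cones. It also follows from a symmetry.

\begin{corollary} \label{cor:order}
Draw $\mJ_0$ from a distribution invariant under orthogonal transformations, supported in the closed unit ball if $a$ is even. If $j, k \in [R]$ and $\lambda_k \geq \lambda_j$, then convergence to $\mU_k$ is at least as probable as convergence to $\mU_j$.
\end{corollary}

\subsection{Comparison with the original statement}
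The first claim of theorem \ref{thm:basins} is the first claim of \cite[theorem 1]{ocker}.

The second claim there gives all of $\cC_k$ as the basin. This is correct within the closed unit ball, which contains all normalized weights, but false in general. Take $a = 2$, $K = R = 2$, $(\lambda_1, \lambda_2) = (3,1)$ and $(v_1, v_2) = (1/6, -2)$. The growth rates are $(1/2, -2)$, so $\mJ_0 \in \cC_1$ and $s_* = 2$. At $s = 1$ we have $(w_1, w_2) = (1/3, -2/3)$ and $D = -89/36$. Hence $\mJ_0$ and all nearby points lie in $\cE$, and their trajectories diverge. Theorem \ref{thm:basins} shows that divergence is the only way the printed claim can fail.

The third claim there has strict inequalities $v_i < 0$ and no condition on $\mJ_\perp$. The exact basin also contains boundary points such as $-\mU_1/2$. The condition $\mJ_\perp = \bm{0}$ is automatic when $R = K$, and is implicit in the original proof, which takes $\mJ$ in the span of the components.

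Finally, we do not assume that the $\lambda_i$ are distinct. Each $\mU_k$ remains an isolated attractor when eigenvalues coincide, so it does not lie on a sphere of equilibria as stated in \cite[corollary 1.4]{ocker}.

\section{Discussion}
We obtained the attractors of a nonlinear Hebbian rule, and their basins, from one formula for its trajectories (lemma \ref{lem:solution}). Since the limit is computed directly, the same step proves that a trajectory converges, says where it converges, and shows that the basins contain nothing else. No list of fixed points, spectral calculation, nullcline analysis or convergence theorem for gradient flows is needed. Odd and even nonlinearities share the calculation, and differ only in whether a growth rate can be negative.

\subsection{Other learning rules}
The change of time relies on the homogeneity of $\mF$, and eq.~\ref{eq:w} relies on the odeco assumption. A sum of terms of different degrees is not homogeneous. We therefore make no claim about the multi-term rules that are also studied in \cite{ocker}.

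\subsection{Related work} \label{sec:related}
The model, the cones $\cC_k$, and the description by loadings are those of Ocker and Buice \cite{ocker}. Selection by the largest initial growth rate has a well-known counterpart in discrete tensor power iteration \cite{anandkumar}.

The closest later arguments we know of concern the flow on the unit sphere. \c{S}im\c{s}ek, Bendjeddou and Hsu find its limit when the $\lambda_i$ are equal, including the case of ties \cite[proposition 2.2]{simsek}. They show that gaps between loadings are monotone, and then use Robeva's classification of the eigenvectors \cite{robeva} and the stable manifold theorem. Siu allows unequal $\lambda_i$ with $R = K$, and uses the conserved signs of the differences between growth rates to decide which critical points a gradient flow line joins \cite[appendix B]{siu}. Both arguments identify a limit within a known list of fixed points, after general theory has supplied its existence. Eq.~\ref{eq:solution} replaces these steps and also holds off the sphere, where a limit need not exist.

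The ingredients of our proof have precedents. Oja's linear equation was solved by Yan, Helmke and Moore \cite{yan} and by Wyatt and Elfadel \cite{wyatt}. Eq.~\ref{eq:solution} extends the form of that solution, for which no change of time is needed. Eq.~\ref{eq:w} is Chen's solution of the odeco system without scaling \cite[proposition 1]{chen}. Removing a normalization by rescaling the state and time is also familiar from selection dynamics, as is the dependence of the winner on initial conditions under superlinear growth \cite{eigen}. Our contribution is to combine these ideas into a proof of theorem \ref{thm:basins}, and to determine the exceptions for even $a$.

\appendix
\section{Appendix}

\subsection{Conventions and notation}
The right-hand side of eq.~\ref{eq:dJ} is a polynomial. Each initial condition therefore has a unique maximal forward solution, and a bounded solution exists for all $t \geq 0$. These are the only facts about differential equations that we use. A fixed point is asymptotically stable if its basin contains a neighborhood of it and trajectories that start sufficiently close to it stay arbitrarily close. A prime denotes $d/ds$.

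\subsection{Proofs} \label{app:proofs}

\begin{proof}[Proof of lemma \ref{lem:solution}]
Differentiating eq.~\ref{eq:w} gives $w_i' = \lambda_i w_i^a$. So $\vw' = \mF(\vw)$ and $D' = 2L(\vw)$. Let $\vz = \vw / \sqrt{D}$ on $[0, \sigma)$. Since $\mF$ and $L$ are homogeneous of degrees $p+1$ and $p+2$,
\begin{equation} \label{eq:key}
(\log D)' = 2 D^{p/2} L(\vz), \qquad
\vz' = \frac{\mF(\vw)}{\sqrt{D}} - \frac{D'}{2D}\, \vz = D^{p/2} \big( \mF(\vz) - L(\vz)\, \vz \big) .
\end{equation}
As $t' = \tau D^{p/2}$ and $\vz(0) = \mJ_0$, uniqueness gives $\mJ(t(s)) = \vz(s)$.

Suppose this were not the entire trajectory. Then $T = \lim_{s \to \sigma} t(s)$ would be finite and $\mJ$ would exist on $[0,T]$. By eq.~\ref{eq:key}, $\log D = (2/\tau) \int_0^{t(s)} L(\mJ)\, dt$ would be bounded. But if $\sigma < \infty$ then $D$ tends to $0$ or $\infty$ at $\sigma$, and if $\sigma = \infty$ then a bounded $\log D$ forces $T = \infty$. Either way we have a contradiction.

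For the last claim, note that $w_i$ always has the sign of $v_i$. If $S \leq 1$, eq.~\ref{eq:D} therefore gives $D > 0$. Also, each $w_i^2$ is convex in $s$, so $D(s) \geq D(0) + s D'(0) = 1 + 2 s L(\mJ_0)$. Thus $\mJ_0 \in \cE$ requires $S > 1$ and $L(\mJ_0) < 0$. In that case $D(\sigma) = 0$ and $\vw(\sigma) \neq \bm{0}$, so $\norm{\mJ}$ diverges at the finite time $t(\sigma)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:basins}]
By lemma \ref{lem:solution}, points of $\cE$ belong to no basin, and $\cE$ misses $\{S \leq 1\} \cup \{L \geq 0\}$. For odd $a$ it is empty, since then $L \geq 0$ everywhere. So take $\mJ_0 \notin \cE$, put $q = \max_i q_i$, and let $s \to s_*$ in eq.~\ref{eq:solution}.

\underline{Case 1: $q > 0$.}
Here $s_* = 1/(pq)$, and eq.~\ref{eq:w} gives
\begin{equation}
(1 - pqs)^{1/p}\, \vw(s) \longrightarrow \bm{m} = \sum_{i \,:\, q_i = q} v_i \mU_i \neq \bm{0} .
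\end{equation}
Hence $\norm{\vw} \to \infty$, $D / \norm{\vw}^2 \to 1$, and $\mJ \to \bm{m} / \norm{\bm{m}}$. This limit is never $\bm{0}$. It equals $\pm \mU_k$ exactly when $\mJ_0 \in \cC_k$ and $\pm v_k > 0$.

\underline{Case 2: $q \leq 0$.}
For odd $a$ this means $S = 0$, and for even $a$ it means $v_i \leq 0$ for all $i \in [R]$. Here $s_* = \infty$, $\vw \to \mJ_\perp$ and $D \to 1 - S$. Since $D > 0$, we have $S \leq 1$. If $S < 1$, then $\mJ \to \mJ_\perp / \sqrt{1-S}$. This limit is never $\pm \mU_k$, and is $\bm{0}$ exactly when $\mJ_\perp = \bm{0}$. If $S = 1$, then $a$ is even and $D = \sum_{i \leq R} w_i^2$. The first $R$ loadings of $\mJ$ stay nonpositive and their squares sum to one, so $\mJ$ tends neither to $\bm{0}$ nor to $\mU_k$.

The two cases give all the stated basins. Substitution in eq.~\ref{eq:dJ} shows that the stated points are fixed. The hyperplane $v_k = 0$ is invariant by eqs.~\ref{eq:w} and \ref{eq:solution}. The Jacobian at $\bm{0}$ vanishes because eq.~\ref{eq:dJ} has no linear terms.

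\underline{Stability.}
Let $\mJ^* = \mU_k$, or $\mJ^* = \pm \mU_k$ if $a$ is odd. Its basin contains a neighborhood of it, since $\cC_k$ is open and $L(\mJ^*) > 0$. The loadings $z_i = w_i / \sqrt{D}$ of $\mJ$ satisfy
\begin{equation}
\frac{z_i}{z_k} = \frac{w_i}{w_k} \quad (i \neq k), \qquad
\frac{1}{z_k^2} - 1 = \frac{1 - \norm{\mJ_0}^2}{w_k^2} + \sum_{i \neq k} \frac{w_i^2}{w_k^2} .
\end{equation}
If $\mJ_0$ is near $\mJ^*$, every fraction on the right-hand sides starts small. By eq.~\ref{eq:w}, none of them grows in absolute value, because $q_k > 0$ and $q_k > q_i$. Since $z_k$ keeps its sign, $\mJ$ stays near $\mJ^*$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:order}]
By lemma \ref{lem:solution}, the support of the distribution misses $\cE$. Take $j \neq k$. Exchanging $v_j$ and $v_k$ is an orthogonal transformation, so it suffices to show that it maps $\cC_j \cap \{v_j > 0\}$ into $\cC_k \cap \{v_k > 0\}$. After the exchange, loading $k$ is positive and has growth rate $\lambda_k v_j^{\,p} \geq q_j$. Loading $j$ has growth rate $\lambda_j v_k^{\,p} \leq \max(q_k, 0) < q_j$. The other rates are unchanged and are less than $q_j$.
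\end{proof}

\end{document}
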